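# Limits of finite-dimensional uncertainty propagation for stochastic optimal control of nonsmooth systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a recursion with $K$ states can propagate a normal distribution through a controlled differential equation with discontinuous right-hand side. The system has two affine modes with a common matrix $A$, separated by a hyperplane with normal $g$. The offsets of both modes are bounded inputs, constant on each of $N$ intervals. The recursion is arbitrary, provided that it depends continuously on the inputs, and its error is the worst case over all inputs.

For a small initial standard deviation $\sigma$ and $N\ge C(K+\log(1/\sigma))$, there are exactly two cases. If $g$ is a left eigenvector of $A$, the optimal error in the mean is of order $1/K$, independently of $\sigma$. Otherwise it is bounded below by a positive constant, and every recursion assigns the same terminal state to an almost certainly safe input and an almost certainly unsafe one. In this second case, storing the whole input sequence is optimal up to a constant factor. The lower bounds hold for any positive bound on the relative size of the jump and use no sliding modes.

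**Keywords:** Nonsmooth dynamics, stochastic optimal control, moment closure, chance constraints, lower bounds

## 1. Introduction

We study the initial value problem

$$
x(0)=x_0\sim\mathcal N(0,\sigma^2I),\qquad
\dot x=\begin{cases}Ax+u_1(t),&g^\top x<0,\\ Ax+u_2(t),&g^\top x>0,\end{cases}\qquad t\in[0,1],
\tag{1}
$$

with $x\in\mathbb R^n$ and $|g|=1$. The offsets $u_1,u_2\in\mathbb R^n$ are inputs, held constant on each of $N$ intervals of length $h=1/N$. Solutions are understood in the sense of Filippov [2].

In [1], Messerer, Baumgärtner, Nurkanović and Diehl replace the state distribution of such a system by a normal distribution at every instant. This gives an ordinary differential equation for mean and covariance, which they embed in an optimal control problem (OCP) with chance constraints. System (1) is the class of their Corollary 1, with the offsets treated as controls. Their experiments on one scalar crossing suggest an error of order $\sigma|u_1-u_2|$, and they leave a formal error analysis open.

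The method can be refined in several ways, for example with jump matrices [3], higher moments [4] or Gaussian mixtures [5]. These refinements keep the structure on which direct optimal control relies: a fixed number of states is passed from one interval to the next. Since the optimizer selects the input after the approximation has been fixed, one would like an error bound that holds for all inputs. For Lipschitz dynamics this is available. Particles placed at an optimal quantizer [6] predict the mean with error $O(\sigma K^{-1/n})$ using $K$ states, whatever the value of $N$. We ask whether any method offers a comparable guarantee for (1).

Several lower bounds address related questions. In [7], the authors show that exact finite-dimensional filters often do not exist. In [8], the sampling error of Bellman recursions for Lipschitz diffusions is bounded from above and below. In [9], rate-distortion theory limits the size of finite abstractions of autonomous systems, and [10] gives performance bounds for reduced models of parametric transport. None of these results covers arbitrary approximate recursions for (1), and we know of no earlier result that does.

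Our proofs borrow four ideas. The Borsuk–Ulam argument comes from the theory of nonlinear widths [11, 12], and its counting analogue from streaming algorithms [13]. Building functions from successive half-space deformations is familiar from residual networks and neural ODEs [14, 15]. The contraction step uses the scaling of high-gain observers [16].

### 1.1. Contribution and outline

Let $\sigma$ be small and $N\ge C(K+\log(1/\sigma))$. For the inputs and continuous recursions defined in Section 2, we prove the following about the worst-case error.

(a) If $g^\top A$ is a multiple of $g^\top$, the optimal error in the mean is of order $1/K$ (Theorem 1). This includes all piecewise constant systems of the form (1).

(b) For every other pair $(A,g)$, the optimal error is at least a constant that depends on neither $K$ nor $\sigma$. Moreover, the probability of a half-space cannot be predicted appreciably better than by answering $1/2$ (Theorem 2). This part also holds for discontinuous recursions with $K$ bits of memory.

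Thus no refinement of [1] with a fixed number of states is consistent as $\sigma\to0$, uniformly over the inputs and grids of (1). This does not contradict the experiments in [1], which concern a fixed system.

Section 2 defines the class of methods. Section 3 treats case (a), starting from the scalar system, and Section 4 treats case (b). Section 5 draws the consequences for stochastic OCP, and Section 6 concludes.

### 1.2. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $s_+=\max(s,0)$. The standard normal density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $A$, $g$ and the number $\kappa$ introduced below. They may change from line to line. A subscript such as $C_\varepsilon$ indicates a further dependence. To *wait* means to apply $u_1=u_2=0$.

## 2. Uncertainty propagation with finitely many states

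### 2.1. Admissible inputs

Fix $\kappa\in(0,1/2]$. The input on each interval belongs to

$$
U=\{(u_1,u_2)\;:\;|u_1|\le1,\quad |u_2-u_1|\le\kappa\,|g^\top u_1|\}.
$$

Either the two modes coincide, or they cross the surface at the origin in the same direction, with a jump matrix within $2\kappa$ of the identity. Enlarging $U$ only makes the lower bounds easier to satisfy.

We write $x(t;u)$ for the solution under $u=(u^0,\dots,u^{N-1})\in U^N$. Where Filippov solutions are not unique, we fix any measurable selection. The results hold for every such selection.

### 2.2. Propagators

A *propagator with $K$ states* consists of $z_0\in\mathbb R^K$ and a recursion

$$
z_{k+1}=F_k(z_k,u^k),\qquad k=0,\dots,N-1,
\tag{2}
$$

such that each $z_k\in\mathbb R^K$ depends continuously on $u^0,\dots,u^{k-1}$. A *propagator with $K$ bits* is a recursion (2) on a set of at most $2^K$ elements, with no continuity requirement. In both cases $z_0$ and $F_k$ may depend arbitrarily on $A,g,\kappa,\sigma,N$.

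The optimal error in the mean is

$$
\mathcal E(K,N,\sigma)=\inf\ \sup_{u\in U^N}\big|\mathbb E\,x(1;u)-\hat\mu(z_N(u))\big|,
$$

where the infimum runs over all propagators with $K$ states and all functions $\hat\mu:\mathbb R^K\to\mathbb R^n$.

The discretized dynamics of [1] have the form (2) with $K=n(n+3)/2$. They are a propagator whenever the integration step is continuous, for instance with a positive floor on the projected variance. Moment closures, mixtures and particle methods with continuous updates are further examples.

### 2.3. Inputs that a propagator cannot distinguish

We call $\theta,\theta'\in[-1,1]^m$ *$\nu$-separated* if $|\theta_j-\theta_j'|\ge\nu$ for all but at most $\nu m$ indices. The next lemma is of a known type, cf. [12, 13], and we include its proof.

**Lemma 1.** *Let $F$ be a map on $[-1,1]^m$ and let $K\ge 1$.*

*(a) If $F$ is continuous with values in $\mathbb R^K$ and $m>K$, there is $\theta$ with $F(\theta)=F(-\theta)$ and $|\theta_j|=1$ for at least $m-K$ indices.*

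*(b) Let $\nu\in(0,1)$ and $m\ge2K/\nu^2$. If $F$ is as in (a), or takes at most $2^K$ values, then $F(\theta)=F(\theta')$ for some $\nu$-separated pair.*

*Proof.* (a) For a unit vector $a\in\mathbb R^{K+1}$, let $\pi_a$ be the polynomial with coefficient vector $a$. At most $K$ of the values $\pi_a(1),\dots,\pi_a(m)$ vanish. By compactness, the $(K+1)$-st smallest of their moduli is at least some $\delta>0$ independent of $a$. Let $\theta_j(a)$ be $\pi_a(j)/\delta$ clipped to $[-1,1]$. The map $a\mapsto\theta(a)$ is continuous and odd, and at least $m-K$ of its components have modulus one. By the Borsuk–Ulam theorem, $F(\theta(a))=F(\theta(-a))$ for some $a$.

(b) In the continuous case, use (a) and $K\le\nu m$. Otherwise draw all components of $\theta$ and $\theta'$ independently and uniformly from $\{-1,-1+\nu,\dots\}\cap[-1,1]$. Two components agree with probability at most $\nu/2$. By Hoeffding's inequality, the pair fails to be separated with probability at most $e^{-m\nu^2/2}<2^{-K}$. On the other hand, $F(\theta)=F(\theta')$ with probability at least $2^{-K}$. ∎

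We apply the lemma as follows. A first part of the input writes $\theta$ into the shape of the distribution, and $F(\theta)$ is the state of the propagator at the end of that part. If $F(\theta)=F(\theta')$, every common continuation leads to the same $z_N$. It then remains to find a continuation that drives the two true distributions apart.

## 3. Systems with an autonomous switching function

In this section $g^\top A=\alpha g^\top$, so that $y=g^\top x$ obeys $\dot y=\alpha y+g^\top u_i$. On each interval, either $u_1=u_2$, or the two numbers $g^\top u_i$ are nonzero and have the same sign. Hence $y$ and $x$ are unique, and $y(t)$ is nondecreasing in $y(0)$. Uniqueness implies continuous dependence on the initial value and the inputs [2, §8].

### 3.1. Case study: the scalar piecewise constant system

For the lower bounds we take $u_i=v_ig$. In the variable $\xi=e^{-\alpha t}y$ and the time $\int_0^te^{-\alpha r}\,dr$, the dynamics become

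$$
\dot\xi=v_1\ \ (\xi<0),\qquad \dot\xi=v_2\ \ (\xi>0),\qquad \xi_0\sim\mathcal N(0,\sigma^2).
$$

Each control interval now has length at least $h'=T'/N$, where $T'=e^{-|\alpha|}$. Scaling an input down keeps it admissible, so we may work as if each interval had length exactly $h'$. At the final time, $y=e^\alpha\xi$.

Given $\ell>0$ and $\rho\in[1-\kappa,1+\kappa]$, let $\tau$ be the least multiple of $h'$ with $\tau\ge2\ell$. Apply $v_1=\ell/\tau$ and $v_2=\rho v_1$ for the time $\tau\le 2\ell+h'$. The resulting map carries $[-\ell,0]$ onto $[0,\rho\ell]$. It has slope $\rho$ on that interval and slope one elsewhere. We call this a *sweep with ratio $\rho$*. For $\rho=1+\kappa$, the mirrored sweep from $[0,\ell]$ to $[-\rho\ell,0]$ is also admissible. Inputs with $v_1=v_2$ give translations.

Divide $[-\sigma,0]$ into cells $I_1,\dots,I_m$ of length $\ell=\sigma/m$, numbered from right to left. Given $\theta\in[-1,1]^m$, go through the cells in this order. Sweep the right half of $I_j$ with ratio $1-\kappa\theta_j$, and then the left half with ratio $1+\kappa\theta_j$. The input is continuous in $\theta$. Its duration is independent of $\theta$ and at most $2\sigma+2mh'$. The resulting map is

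$$
W_\theta(\xi)=\xi+\sigma+\kappa\sum_j\theta_jD_j(\xi),\qquad D_j(\xi)=\operatorname{dist}(\xi,\mathbb R\setminus I_j),
$$

and it carries $I_j$ onto $I_j+\sigma$. If $\Pi_j$ denotes clipping to $I_j+\sigma$, then

$$
\mathbb E\big[\Pi_jW_\theta(\xi_0)-\Pi_jW_{-\theta}(\xi_0)\big]=2\kappa\theta_j\,\mathbb E D_j(\xi_0),
\qquad
\mathbb E D_j(\xi_0)\ge\frac{\phi(1)\,\ell^2}{4\sigma}.
\tag{3}
$$

### 3.2. The optimal error

**Theorem 1.** *Let $g^\top A=\alpha g^\top$. Then $\mathcal E(K,N,\sigma)\le C/K$ for all $K,N\ge1$ and $\sigma>0$. Conversely, there is $\sigma_0>0$ such that*

$$
\mathcal E(K,N,\sigma)\ge c/K\qquad\text{whenever }\sigma\le\sigma_0\text{ and }N\ge C\big(K+\log(1/\sigma)\big).
$$

*Proof.* For the upper bound, variation of constants gives

$$
x(1)=e^Ax_0+\int_0^1e^{A(1-t)}\big(u_1+\mathbf 1\{y(t)>0\}(u_2-u_1)\big)\,dt.
\tag{4}
$$

If $K<n$, the prediction zero suffices. Otherwise simulate $q=\lfloor K/n\rfloor$ particles from the points $\sigma\Phi^{-1}\big((i-\frac12)/q\big)g$, $i=1,\dots,q$, and output their average. The first term of (4) averages to zero, both exactly and over the particles. The indicator is a nondecreasing function of $y(0)$, so the particles give its expectation to within $1/(2q)$. The error is therefore at most $\kappa e^{\|A\|}/(2q)$.

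For the lower bound, fix a propagator and let $m=K+1$. By Lemma 1(a), there is $\theta$ such that the inputs for $W_\theta$ and $W_{-\theta}$ give the same propagator state and $|\theta_j|=1$ for some $j$. We may assume $\theta_j=1$. Consider two continuations.

The first only waits. The second translates $I_j+\sigma$ to $[-\ell,0]$ and sweeps it back and forth with ratio $1+\kappa$. It stops as soon as the length $\Lambda\ell$ of this interval reaches $c_0=\kappa T'/16$, and then waits. Including the writing phase, the time needed is at most

$$
3\sigma+T'/4+Ch'\big(m+\log(m/\sigma)\big),
$$

which is below $T'$ under our assumptions. The second continuation is the map $\xi\mapsto\xi+(\Lambda-1)\Pi_j(\xi)+\text{const}$.

Let $\Delta_1$ and $\Delta_2$ be the differences between the final means of $\xi$ for $\theta$ and $-\theta$ under the two continuations. For $\sigma\le c_0/2$, equation (3) gives

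$$
\Delta_2-\Delta_1\ge(\Lambda-1)\ell\,\frac{\kappa\phi(1)}{2m}\ge\frac{c_0\kappa\phi(1)}{4m}.
$$

Thus one continuation yields two inputs with the same $z_N$ whose means differ by at least $c/K$. ∎

The proof uses repeated crossings to remove the factor $\sigma$. With only two crossings, an error of first order in $\sigma$ is still unavoidable.

**Proposition 1.** *Let $g^\top A=\alpha g^\top$, $\sigma\le\sigma_0$ and $N\ge CK$. Every propagator with $K$ states has error at least $e^\alpha\phi(1)\kappa^2\sigma/(32K)$ in the mean for some input under which each trajectory crosses a nonzero jump at most twice.*

*Proof.* Take $m=2K$ and $\theta$ from Lemma 1(a). As the second continuation, translate by $-\sigma$ and sweep each $I_j$ once, with ratio $1+\kappa\theta_j$. This is the map $\xi\mapsto\xi+\kappa\sum_j\theta_j\Pi_j(\xi)+\text{const}$. Since $\sum_j\theta_j^2\ge K$, equation (3) gives $\Delta_2-\Delta_1\ge\phi(1)\kappa^2\sigma/(8K)$. One of $|\Delta_1|,|\Delta_2|$ is at least half of this, and the error in $\xi$ is at least half of that. ∎

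## 4. Systems with a coupled switching function

We now assume that $g^\top A$ is not a multiple of $g^\top$. The drift then feeds displacements along the surface back into the switching function, and the ordering used in Section 3 is lost.

We may assume that $(g^\top,A)$ is observable and $n\ge2$. Indeed, let $\mathcal V$ be the span of $g,A^\top g,(A^\top)^2g,\dots$, which has dimension at least two. Its orthogonal complement is $A$-invariant and is annihilated by $g^\top$. For inputs in $\mathcal V$, the orthogonal projection of $x$ onto $\mathcal V$ therefore solves an observable system of the form (1), with the same $g^\top x$.

The construction has four parts. We contract the distribution until nonlinear remainders are negligible, write one piecewise linear function into it, subtract a second one, and amplify what is left.

### 4.1. Elementary moves

**Lemma 2.** *There are $\tau_0,C_0>0$ with the following property. Let $\tau$ be a multiple of $h$ with $0<C_0w\le\tau\le\tau_0$, and let $d\in\mathbb R^n$ satisfy $|d|\le\kappa$. Then each of the following maps on the ball $|x|\le w$ is produced by an admissible input of duration $3\tau$, which depends continuously on $d$.*

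*(a) A kink move with threshold $a$, for any $|a|\le3w$:*

$$
x\mapsto e^{A\tau}\big(x'+d\,(g^\top x'-a)_+\big)+O(w^2),\qquad x'=e^{2A\tau}x.
$$

*(b) A linear move:*

$$
x\mapsto e^{A\tau}(I+dg^\top)e^{2A\tau}x+R(x),\qquad R(0)=0,\quad\operatorname{Lip}R\le Cw.
$$

*While $u_1\ne u_2$, the trajectories from this ball meet the surface at most once, and cross it with normal velocity at least $1/8$ on both sides.*

*Proof.* Let $G_t=\int_0^te^{Ar}\,dr$. For small $\tau_0$ we have $\|G_\tau^{-1}\|\le2/\tau$ and $|x'|\le2w$. We use three phases of length $\tau$. In the first two we apply, respectively,

$$
u_1=u_2=-e^{-A\tau}\big(\tfrac12g+aG_\tau^{-1}g\big)
\qquad\text{and}\qquad
u_1=\tfrac12g,\quad u_2=\tfrac12(g+d).
$$

These inputs are admissible for large $C_0$ and small $\tau_0$. All states are $O(\tau)$, so in the second phase both modes have normal velocity at least $1/8$.

If the switch were ignored, the second phase would end at $q=x'-ag$, where $|q|\le5w$. For large $C_0$, that phase therefore starts on the negative side. If $g^\top q\le0$, it does end at $\Psi(q):=q$. Otherwise the surface is crossed at a time $s(q)=O(w)$ before the end, where

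$$
g^\top\big(e^{-As}q+\tfrac12G_{-s}g\big)=0,
$$

and the phase ends at $\Psi(q):=q+\frac12G_{s(q)}d$. By the implicit function theorem, $s$ is smooth near $q=0$, with $s(0)=0$ and $\nabla s(0)=2g$. Hence

$$
\Psi(q)=q+d\,(g^\top q)_++O(|q|^2),\qquad
D\Psi(q)=I+dg^\top+O(|q|)\quad\text{if }g^\top q>0.
$$

For (a), apply $u_1=u_2=aG_\tau^{-1}e^{A\tau}g$ in the third phase. For (b), take $a=-3w$, so that $g^\top q>0$ on the whole ball, and apply $u_1=u_2=-G_\tau^{-1}e^{A\tau}\Psi(3wg)$. Both inputs are $O(w/\tau)$ and thus admissible. ∎

### 4.2. Contracting the distribution

The next lemma shrinks a ball of fixed size by any power of $M$, while keeping the map close to linear.

**Lemma 3.** *For each $P\ge1$ there are $r_P,C_P>0$ with the following property. If $0<r\le r_P$, $M\ge2$ and $N\ge C_PM$, some input of duration at most $1/4$ acts on $|x|\le r$ as*

$$
x\mapsto S\big(x+\Gamma(x)\big),\qquad \Gamma(0)=0,\quad\operatorname{Lip}\Gamma\le\tfrac12,
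$$

*where the matrix $S$ satisfies $M^{-C_P}\le\|S\|\le C_PM^{-P}$ and $|S^\top g|\ge c\|S\|$.*

*Proof.* Choose $V$ such that $g^\top V^{-1}=e_1^\top$ and $VAV^{-1}=Z+le_1^\top$, where $Z$ is the upper shift matrix and $l\in\mathbb R^n$. This is the observer canonical form. The matrix $H=Z-\big(\binom ni\big)_{i=1}^ne_1^\top$ has characteristic polynomial $(s+1)^n$. Hence some invertible $Q$ satisfies $\|Q(H+I)Q^{-1}\|\le1/10$. For $\lambda\ge1$ put

$$
T_\lambda=Q\operatorname{diag}(1,\lambda^{-1},\dots,\lambda^{1-n})V,\qquad
L_\lambda=V^{-1}\Big(l+\big(\tbinom ni\lambda^i\big)_{i=1}^n\Big).
$$

Direct calculation gives

$$
T_\lambda(A-L_\lambda g^\top)T_\lambda^{-1}=\lambda QHQ^{-1},\qquad
\|T_\lambda AT_\lambda^{-1}\|\le C\lambda,\qquad |L_\lambda|\le C\lambda^n.
$$

Consider a linear move with $\tau\in[\frac12c_1\lambda^{-n},c_1\lambda^{-n}]$ and $d=-3\tau L_\lambda$, and put $\vartheta=3\tau\lambda$. Its matrix $B=e^{A\tau}(I+dg^\top)e^{2A\tau}$ satisfies $T_\lambda BT_\lambda^{-1}=I+\vartheta QHQ^{-1}+O(\vartheta^2)$. For a small constant $c_1$, we therefore have $|d|\le\kappa$ and

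$$
\|T_\lambda BT_\lambda^{-1}\|\le e^{-0.8\vartheta},\qquad
\|T_\lambda B^{-1}T_\lambda^{-1}\|\le e^{1.2\vartheta}.
\tag{5}
$$

Let $\Theta\ge1$ be a constant depending on $P$, to be fixed below. Put $\lambda_0=20(\Theta+1)$ and $J=\lceil n^{-1}\log_2M\rceil$. In round $j=0,\dots,J-1$, repeat the move with $\lambda_j=2^j\lambda_0$ until the values of $\vartheta$ in this round add up to at least $\Theta$. Their sum is then at most $\Theta+1$. The round has at most $C_P2^{nj}$ moves, and all rounds together last at most $1/10$. The required values of $\tau$ exist on the grid because $\lambda_j^n\le\lambda_0^nM$.

Let $S_k$ be the product of the first $k$ matrices $B$, and let $t_k$ be the corresponding sum of the values $\vartheta$. The matrices $T_{2\lambda}T_\lambda^{-1}$ and their inverses are uniformly bounded. Also $\|T_\lambda\|\le C$ and $\|T_\lambda^{-1}\|\le C\lambda^{n-1}$. Throughout round $j$, (5) therefore gives

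$$
\|S_k\|\le C_PC_1^je^{-0.8t_k},\qquad
\|S_k^{-1}\|\le C_PC_1^je^{1.2t_k},\qquad t_k\ge j\Theta,
$$

with $C_1$ independent of $\Theta$. Fix $\Theta$ so large that

$$
2^nC_1^3e^{-0.4\Theta}\le\tfrac12,\qquad C_1e^{-0.8\Theta}\le2^{-nP}.
$$

Then $\sum_k\|S_{k+1}^{-1}\|\,\|S_k\|^2\le C_P$, and $\|S_k\|\lambda_j^n\le C_P$ in round $j$. The final product $S'$ satisfies $M^{-C_P}\le\|S'\|\le C_PM^{-P}$, where the lower bound follows from the estimate of the inverse.

Use the radius $w_k=2r\|S_k\|$ in move $k+1$. For small $r_P$ this meets the condition of Lemma 2. If $x_k$ is the state after $k$ moves, then $\chi_k=S_k^{-1}x_k$ obeys

$$
\chi_{k+1}=\chi_k+S_{k+1}^{-1}R_k(S_k\chi_k).
$$

On the ball of radius $2r$, the last term has Lipschitz constant $\delta_k\le Cr\|S_{k+1}^{-1}\|\,\|S_k\|^2$. For small $r_P$ we have $\prod_k(1+\delta_k)\le3/2$. By induction, $\chi_k$ stays in this ball and $x\mapsto\chi_k-x$ has Lipschitz constant at most $1/2$.

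Finally, observability implies, for large $N$, that every vector $v$ satisfies $|g^\top e^{At}v|\ge c|v|$ at some grid time $t\le1/10$. Apply this to $v=S'v_0$, where $|v_0|=1$ and $|S'v_0|=\|S'\|$. Wait for this time $t$ and put $S=e^{At}S'$. ∎

### 4.3. Evaluating a piecewise linear function

Since $g^\top A$ is not a multiple of $g^\top$, there is a unit vector $b\perp g$ with $g^\top Ab>0$. Fix $t_*\in(0,1/4]$ and $\omega>0$ such that $\|e^{\pm At}\|\le2$ on $[0,t_*]$ and $g^\top e^{At}b\ge\omega$ on $[t_*/2,t_*]$. Let $t_1$ be a grid time in the latter interval, and put $b_*=e^{At_1}b$.

**Lemma 4.** *There is a constant $P\ge1$ such that the following holds for all sufficiently small $\eta>0$. Let $M\ge1/\eta$ be an integer, $N\ge CM/\eta$ and $0<w\le M^{-P}$. Then there are $\hat g$ with $|\hat g-g|\le\eta$ and $\gamma\in[wM,2wM]$ such that, for every function*

$$
p(s)=\sum_{j=1}^M\beta_j(s-a_j)_+,\qquad|\beta_j|\le M,\quad|a_j|\le3,\quad|p|\le2\text{ on }[-2,2],
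$$

*some input of duration $t_1$ acts on $|x|\le w$ as*

$$
x\mapsto\gamma\big(p(\hat g^\top x/w)\,b_*+O(\eta)\big).
$$

*For fixed $a_j$, the coefficient $\beta_j$ enters only the $j$-th of $M$ consecutive moves, and it does so continuously. The timing does not depend on $p$.*

*Proof.* We use $O(M)$ moves with a common $\tau\in[c_2\eta/(2M),c_2\eta/M]$, and then wait until $t_1$. In the coordinates $\xi=e^{-At}x$, Lemma 2 provides the maps

$$
\xi\mapsto\xi+d\,(g_k^\top\xi-a)_+
\qquad\text{and}\qquad
\xi\mapsto\xi+d\,g_k^\top\xi,\qquad |d|\le\kappa':=\kappa/2,
$$

up to remainders. Here $g_k=e^{A^\top t}g$, with $t$ the end of the second phase of move $k$. For small $c_2$, all moves finish before $t_1$ and $|g_k-g|\le\eta$. We first ignore the remainders.

*Stretching.* Apply linear moves with $d=\kappa'g$. After $k$ moves, $\xi=x+(\ell_k^\top x)g$, where

$$
\ell_0=0,\qquad \ell_k=(1+\kappa'g_k^\top g)\ell_{k-1}+\kappa'g_k.
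$$

Thus $\ell_k$ is a positive combination of $g_1,\dots,g_k$, and its total weight grows geometrically. After $O(\log M)$ moves, this weight is some $\Lambda\in[M^6,2M^6]$. Then $\hat g=\ell_k/\Lambda$ satisfies $|\hat g-g|\le\eta$. With $s=\hat g^\top x/w$ and $\zeta=\xi/(w\Lambda)$, we have

$$
\zeta=sg+O(M^{-6}),\qquad |s|\le1+\eta.
$$

*Writing.* Put $\delta=M^{-5}$. For $j=1,\dots,M$, apply the kink move

$$
\zeta\mapsto\zeta+\delta\beta_jb\,\Big(\frac{g_k^\top\zeta}{g_k^\top g}-a_j\Big)_+ .
$$

Its vector $d$ has length at most $2M^{-4}\le\kappa'$. Each such move displaces $\zeta$ by $O(\delta M)$, so $\zeta=sg+O(M^{-3})$ throughout. Replacing each quotient by $s$ causes a total error $O(\delta M^2M^{-3})$. Hence we reach

$$
\zeta=sg+\delta p(s)b+O(\delta/M).
$$

*Flattening.* Write $\zeta=\bar sg+\zeta^\perp$ with $\zeta^\perp\perp g$, so that $\zeta^\perp=\delta(p(s)b+O(\eta))$. A linear move with $d=-\kappa'g$ leaves $\zeta^\perp$ unchanged. It replaces $\bar s$ by a number of modulus at most $(1-\kappa'/2)|\bar s|+\kappa'\eta|\zeta^\perp|$. After $O(\log M)$ such moves, $\bar s=O(\eta\delta)$. Therefore

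$$
\xi=\gamma\big(p(s)b+O(\eta)\big),\qquad\gamma=w\Lambda\delta\in[wM,2wM].
$$

*Remainders.* We have $|\zeta|\le3$ at all the steps above, and we use the radius $W=10w\Lambda$ in Lemma 2. Each idealized move is globally Lipschitz with constant $1+2|d|$. There are $O(\log M)$ linear moves, and the kink moves have $|d|\le2M^{-4}$. The product of all these constants is thus at most $M^C$.

Each remainder is $O(W^2)$, so the total deviation in $\xi$ is at most $M^Cw^2$, with a larger $C$. For a sufficiently large constant $P$, this is at most $w\le\eta\gamma$, and also $C_0W\le\tau$. By induction the true states stay within the radius $W$, and the estimate applies to all moves. Multiplication by $e^{At_1}$ finishes the proof. ∎

### 4.4. Amplifying a gap

**Lemma 5.** *There is $c_*>0$ with the following property. If $0<w\le c_*$ and $N\ge C\log(1/w)$, some input of duration at most $1/4$ takes every $x$ with $|x|\le w$ and $\pm g^\top x\ge\omega w/6$ to a state with $\pm g^\top x\ge c_*$. The same input serves for both signs.*

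*Proof.* Put $\rho=1+\kappa$, and let $k$ be the least integer with $\rho^kw\ge c_3$, for a small constant $c_3$. For $i=0,\dots,k-1$, apply a linear move with

$$
d=\kappa g,\qquad w_i=2\rho^iw,\qquad\tau_i=h\lceil C_0w_i/h\rceil.
$$

As long as $|x_i|\le w_i$, the scaled states $\tilde x_i=\rho^{-i}x_i$ satisfy

$$
\tilde x_{i+1}=Y\tilde x_i+O(\tau_iw),\qquad Y=\rho^{-1}(I+\kappa gg^\top).
$$

Here $\|Y\|\le1$ and $g^\top Y=g^\top$. Moreover $\sum_i\tau_i\le Cc_3+kh$, which is as small as we wish if $c_3$ is small and the constant in the condition on $N$ is large. By induction, $|\tilde x_i|\le2w$ and $|g^\top\tilde x_k-g^\top x|\le\omega w/12$. The claim follows with $c_*=\omega c_3/12$. ∎

### 4.5. The lower bound

**Theorem 2.** *Suppose that $g^\top A$ is not a multiple of $g^\top$. There is $c_*>0$, depending only on $A,g,\kappa$, such that for each $\varepsilon\in(0,1/2)$ there are $\sigma_\varepsilon,C_\varepsilon>0$ with the following property. Let*

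$$
\sigma\le\sigma_\varepsilon,\qquad K\ge1,\qquad N\ge C_\varepsilon\big(K+\log(1/\sigma)\big).
$$

*Then, for every propagator with $K$ states or $K$ bits, there are $u^-,u^+\in U^N$ with $z_N(u^-)=z_N(u^+)$ and*

$$
\operatorname{Prob}\{g^\top x(1;u^-)\le-c_*\}\ge1-\varepsilon,\qquad
\operatorname{Prob}\{g^\top x(1;u^+)\ge c_*\}\ge1-\varepsilon.
\tag{6}
$$

*With probability at least $1-\varepsilon$, both solutions are unique and meet nonzero jumps only by crossing with normal velocity at least $1/8$. For sufficiently small fixed $\varepsilon$, it follows that $\mathcal E(K,N,\sigma)\ge c_*/2$ in the stated range.*

*Proof.* Choose $\varrho\ge1$, depending on $\varepsilon$, such that the event $\mathcal B=\{|x_0|\le e^{-\|A\|}\varrho\sigma\}$ has probability at least $1-\varepsilon/2$. Put $r=\varrho\sigma$. For a small $\nu>0$, to be fixed in terms of $\varepsilon$, let

$$
\eta=\nu^2,\qquad m=\lceil2K/\nu^2\rceil,\qquad M=4m+2.
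$$

Divide $[-2,2]$ into $m$ equal cells. For $\theta\in[-1,1]^m$, let $p_\theta$ be the piecewise linear function that vanishes at the cell boundaries and equals $\theta_j$ at the midpoint of cell $j$. It is a sum of $2m+1$ terms $\beta(s-a)_+$, with fixed thresholds and with coefficients that are linear in $\theta$ and bounded by $m$.

We define an input $u(\theta,\theta')$ in five stages and follow the states on the event $\mathcal B$.

1. Wait for a time $t_0$, chosen so that the total duration is one. The state $\bar x=e^{At_0}x_0$ satisfies $|\bar x|\le r$.

2. Apply Lemma 3 with exponent $P+1$, where $P$ is from Lemma 4. The state now has norm at most $w_1=2r\|S\|$.

3. Apply Lemma 4 with radius $w_1$ and the function $p_1=p_\theta-p_{\theta'}$, listing the terms of $p_\theta$ first. The state becomes
$$
\gamma_1\big(p_1(s)b_*+O(\eta)\big),\qquad s=\hat g^\top S\big(\bar x+\Gamma(\bar x)\big)/w_1 .
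$$
Its norm is at most $w_2=5\gamma_1$.

4. Apply Lemma 4 again, with radius $w_2$. The argument of the new function $p_2$ differs from $p_1(s)\,g^\top b_*/5$ by at most $C_2\eta$, for a constant $C_2\ge2$. Let $p_2$ equal $-1$ on $[-C_2\eta,C_2\eta]$, equal $1$ outside $(-2C_2\eta,2C_2\eta)$, and be linear in between. On $[-2,2]$, this function consists of the constant $(\cdot+3)_+-(\cdot+2)_+$ and four terms with coefficients of modulus at most $M$. The state becomes $\gamma_2(\pm b_*+O(\eta))$. The sign is minus if $p_1(s)=0$, and plus if $|p_1(s)|\ge C_3\eta$, where $C_3=15C_2/\omega$.

5. Apply Lemma 5 with radius $w_3=3\gamma_2$. For small $\eta$, the two cases of stage 4 end with $g^\top x(1)\le-c_*$ and $g^\top x(1)\ge c_*$, respectively.

Stages 2–5 each last at most $1/4$. Their durations depend neither on $t_0$ nor on $\theta,\theta'$, so $t_0$ is well defined. The radii satisfy

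$$
\sigma M^{-C}\le w_1\le CrM^{-P-1},\qquad w_2\le10Mw_1,\qquad w_1\le w_3\le6Mw_2.
$$

Hence all hypotheses of Lemmas 3–5 hold if $\sigma\le\sigma_\varepsilon$ and $N\ge C_\varepsilon(K+\log(1/\sigma))$. On $\mathcal B$, nonzero jumps occur only within the moves of Lemma 2, which gives the assertion on uniqueness and crossings.

Next we show that $s$ is not concentrated. The vector $v=S^\top\hat g$ satisfies $|v|\ge c\|S\|$ for small $\eta$. Since $\operatorname{Lip}\Gamma\le1/2$, the variable $s$ increases at a rate of at least $|v|/(2w_1)\ge c/r$ along every line in direction $v$ within the ball $|\bar x|\le r$. The conditional densities of the normal vector $\bar x$ on these lines are at most $C/\sigma$. For every Borel set $D\subset\mathbb R$ with Lebesgue measure $|D|$, we obtain

$$
\operatorname{Prob}\big(\mathcal B\cap\{s\in D\}\big)\le C\varrho\,|D|.
\tag{7}
$$

Now cut the input just after the terms of $p_\theta$ have been applied in stage 3. The part before the cut depends only on $\theta$, and continuously so. The part after the cut depends only on $\theta'$. By Lemma 1(b), some $\nu$-separated $\theta,\theta'$ give the same propagator state at the cut. Therefore

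$$
u^+=u(\theta,\theta'),\qquad u^-=u(\theta',\theta')
$$

give the same $z_N$.

For $u^-$ we have $p_1=0$, which proves the first inequality in (6). For $u^+$, consider the set $D\subset[-2,2]$ on which $|p_1|<C_3\nu^2$. It occupies a fraction at most $C_3\nu$ of every cell with $|\theta_j-\theta'_j|\ge\nu$, and there are at most $\nu m$ other cells. Thus $|D|\le4(1+C_3)\nu$. By (7), we can fix $\nu$ so that $\mathcal B\cap\{s\in D\}$ has probability at most $\varepsilon/2$. This proves the second inequality.

Finally, every Filippov solution satisfies $|x(1)|\le e^{\|A\|}(|x_0|+3/2)$. For $\sigma\le1$, the Cauchy–Schwarz inequality and (6) give

$$
\pm\,\mathbb E\,g^\top x(1;u^\pm)\ge c_*(1-\varepsilon)-C\sqrt\varepsilon .
$$

The right-hand side is at least $c_*/2$ for small $\varepsilon$. A common prediction therefore misses one of the two means by at least $c_*/2$. ∎

## 5. Consequences for stochastic optimal control

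In a multiple shooting formulation such as that of [1], the recursion (2) replaces the dynamics. A terminal chance constraint

$$
\operatorname{Prob}\{g^\top x(1;u)\le0\}\ge1-\varepsilon
\tag{8}
$$

is then replaced by a condition $z_N\in\mathcal Z$, for example a constraint on the mean with a backoff term. Theorem 2 applies to every choice of $\mathcal Z$.

**Corollary 1.** *Suppose that $g^\top A$ is not a multiple of $g^\top$. Fix a sufficiently small $\varepsilon>0$ and $\sigma\le\sigma_\varepsilon$, and let $N\ge2C_\varepsilon\log(1/\sigma)$.*

*(a) Consider any propagator with $K\le N/(2C_\varepsilon)$ states or bits, and any set $\mathcal Z$. Either the condition $z_N\in\mathcal Z$ accepts an input for which $g^\top x(1)\ge c_*$ with probability at least $1-\varepsilon$, or it rejects an input for which $g^\top x(1)\le-c_*$ with probability at least $1-\varepsilon$.*

*(b) The least $K$ with $\mathcal E(K,N,\sigma)<c_*/2$ lies between $N/(2C_\varepsilon)$ and $2nN$.*

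*Proof.* For (a), the inputs $u^\pm$ of Theorem 2 are either both accepted or both rejected. The lower bound in (b) is the last assertion of Theorem 2. For the upper bound, store the inputs themselves in $2nN$ states, which gives error zero. ∎

If the unsafe input $u^+$ is accepted, it is the unique solution of the approximate OCP with cost $\sum_k|u^k-u^{+,k}|^2$. The failure then appears at an optimizer. Random sampling does not avoid it once the samples are frozen and the resulting recursion is a propagator, because the theorem applies to each realization.

**Example 1 (Switching on velocity or on position).** Consider the double integrator

$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},
$$

with position $x_1$, velocity $x_2$ and inputs in $U$.

If the switch depends on the velocity, as for dry friction, then $g=e_2$ and $g^\top A=0$. The particles of Theorem 1 predict the mean with error $O(1/K)$ on every grid. By monotonicity they also predict the probability in (8) with error $O(1/K)$.

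If the switch depends on the position, as for a contact, then $g=e_1$ and $g^\top A=e_2^\top$. For fixed small $\sigma$, every propagator that predicts this probability to within $0.49$ for all inputs needs a number of states proportional to $N$ as the grid is refined.

## 6. Conclusions

For system (1) with small initial uncertainty and a sufficiently fine grid, one algebraic condition decides what finite-dimensional uncertainty propagation can guarantee over all inputs. If the switching function evolves autonomously, the best error is of order $1/K$, and quantile particles attain it. Otherwise no fixed number of states gives a small error on all grids. An error bound that vanishes with $\sigma$, for the method of [1] or any refinement of fixed size, must therefore restrict the systems or the inputs, for example through the number of crossings.

The lower bounds concern the worst case, and they use control over both offsets in all directions. They do not cover systems with a fixed jump and only an additive input, nor systems with process noise. These cases, and a classification for two different mode matrices, remain open.
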